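\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sig}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Trec}{\mathcal{T}_{\rm rec}}
\newcommand{\Tun}{\mathcal{T}_{\rm uniq}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lun}{\mathcal{L}_{\rm uniq}}
\newcommand{\Lex}{\mathcal{L}^+}
\newcommand{\AXun}{\mathrm{AX}_{\rm uniq}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{What Closest Worlds Add To Causal Models\\ With Unique Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern showed that causal models whose equations have unique solutions
are incomparable with possible-worlds counterfactual structures. His
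causal model has three binary variables, and a formula with three
antecedents shows that no ordering of worlds accounts for it. Here it is
shown that, for $n$ binary variables, the number of antecedents needed
in the worst case is $\Theta(2^n/\sqrt{n})$. The same tight bound holds
for the number of antecedents per axiom needed to axiomatize, with modus
ponens as the only rule, those binary models that an ordering does
account for. The difference between the two frameworks is also
determined exactly for unnested axiom schemes with conjunctive
antecedents, whose letters stand for compatible, possibly overlapping
interventions. Recursive models validate the same such schemes as
structures in which each antecedent has a unique closest world. Models
with unique solutions validate strictly fewer, and what they lack is
precisely the Loop principle of Kraus, Lehmann, and Magidor.
\end{abstract}

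\section{Introduction}

There are two standard ways to evaluate a counterfactual. Following
Stalnaker \cite{Stalnaker} and Lewis \cite{Lewis}, we can order the
possible worlds and inspect the closest ones that satisfy the
antecedent. Following Galles and Pearl \cite{GP}, we can treat the
antecedent as an intervention in a system of structural equations, and
solve the equations. It is natural to ask what principles each approach
imposes that the other does not.

Halpern \cite{H13} proved that recursive causal models correspond to a
special class of counterfactual structures, but that the larger class of
models with unique solutions is incomparable with counterfactual
structures. On the one hand, these models satisfy an axiom called
reversibility, which an ordering of worlds can violate. On the other
hand, one of them, with three binary variables, violates a formula with
three antecedents that holds in every structure in which those
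antecedents are possible. Zhang \cite{Zhang} studied the causal models
that satisfy analogues of Lewis's axioms, and Zhang, Lam, and De Clercq
\cite{ZLD} connected Halpern's example with cycles of counterfactual
dependence. The strongest result in this line that I know of is due to
Fang and Zhang \cite{FZ}. They show that a model with unique solutions
can be represented in Stalnaker's semantics exactly if it has no such
cycle, and they axiomatize these \emph{Stalnakerian} models.

This leaves open how much must be added to the axioms of Galles and Pearl
to close the gap. One might hope that Halpern's formula and a few
relatives would do, or at least that, with $n$ variables, formulas with
about $n$ antecedents would do. I show that this is far from true, and
find the right order of magnitude for binary variables. There is a model
with unique solutions and $n$ binary variables that is not Stalnakerian,
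although it takes $\Omega(2^n/\sqrt n)$ antecedents to distinguish it
from the Stalnakerian models. Conversely, $O(2^n/\sqrt n)$ antecedents
expose every such model that is not Stalnakerian. It follows that a
complete axiomatization of the binary Stalnakerian models, in Halpern's
language and with modus ponens as its rule, needs axioms with
$\Theta(2^n/\sqrt n)$ antecedents.

The closest quantitative result comes from another field. A binary model
with unique solutions is the same thing as a \emph{unique sink
orientation} of a cube \cite{StW,SW}. G\"artner and Thomas \cite{GT}
constructed cyclic unique sink orientations whose shortest directed cycle
has superpolynomial length. Their cycles change one variable at a time.
An intervention can change many variables at once, so their bound does
not in itself bound the number of antecedents. The bounds proved here
allow for these shortcuts, and match up to a constant factor.

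The construction behind the lower bound also clarifies the other half of
Halpern's theorem. Lewis's axioms are schemes, whose letters can be
replaced freely. Reversibility is not; it needs a side condition saying
that two variables are distinct. Suppose that we compare the frameworks
by their schemes, keeping antecedents conjunctive and unnested, and
letting letters stand for compatible interventions that may share
variables. I show that recursive models then validate exactly the schemes
valid in \emph{all} structures in which each antecedent has a unique
closest world. No recursiveness assumption on the structures is needed.
I also axiomatize the schemes valid in models with unique solutions. They
form a proper subset, so at this level incomparability gives way to
strict inclusion.

Section~\ref{sec:review} gives the definitions, Section~\ref{sec:main}
contains the results, and Section~\ref{sec:disc} discusses their scope.
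One combinatorial construction is deferred to the appendix.

\section{A review of the two semantics}\label{sec:review}

The definitions in this section follow \cite{H13}.

\subsection{Causal models}

A \emph{signature} specifies finitely many exogenous variables, a finite
set $\V$ of endogenous variables, and a finite range for each variable. A
\emph{causal model} $T$ has an equation $X=F_X$ for each $X\in\V$, where
$F_X$ is a function of the other variables. A formula is evaluated at one
setting of the exogenous variables, so I take that setting to be fixed
and suppress it. An \emph{assignment} gives a value to every variable in
$\V$. Let $\Sig_n$ be the signature with $n$ endogenous variables, each
with range $\{0,1\}$.

An \emph{intervention} $\alpha$ gives values to some (possibly none) of
the variables in $\V$; I identify it with the corresponding conjunction
of formulas $X=x$. A \emph{solution} for $\alpha$ is an assignment that
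satisfies $\alpha$ and the equations of all the variables that $\alpha$
does not set. The class $\Tun$ consists of the models in which every
$\alpha$ has exactly one solution, denoted $\sol(\alpha)$. Its subclass
$\Trec$ consists of the \emph{recursive} models, whose variables can be
ordered so that each $F_X$ depends only on variables before $X$.

The language $\Lex$ consists of Boolean combinations of formulas
$[\alpha]\psi$, where $\psi$ is a Boolean combination of formulas $X=x$.
In the sublanguage $\Lun$, each $\psi$ is a single formula $X=x$. For
$T\in\Tun$, we have $T\models[\alpha]\psi$ iff $\sol(\alpha)$ satisfies
$\psi$. The \emph{width} of a formula is the number of distinct
antecedents $\alpha$ in it, counting the empty one if it occurs.

Halpern \cite{H00} showed that, for each signature, a system $\AXun$ is
sound and complete for $\Lun$ with respect to $\Tun$ (see
\cite[Theorem 2.2]{H13}). Its only rule is modus ponens, and its axioms
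other than propositional tautologies have width at most three.

\subsection{Counterfactual structures}

A \emph{counterfactual structure} $M$ has a finite set of worlds, each
labeled by an assignment. With each world $w$ it associates a set
$\Omega_w$ of worlds containing $w$, and a preorder on $\Omega_w$ whose
strict part $\prec_w$ puts $w$ before all other worlds. We have
$(M,w)\models[\alpha]\psi$ iff $\psi$ holds at all worlds that are
$\prec_w$-minimal among the worlds of $\Omega_w$ satisfying $\alpha$. The
class $\M_f$ consists of the \emph{full} structures, where each
$\Omega_w$ contains a world for every assignment. Its subclass $\M_f^+$
consists of those where each $\prec_w$ is a strict total order, so that
every antecedent has a unique closest world.

Call $T\in\Tun$ \emph{Stalnakerian} if there are $M\in\M_f^+$ and $w$
such that $T$ and $(M,w)$ satisfy the same formulas of $\Lex$. Every
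recursive model is Stalnakerian \cite[Theorem 3.4]{H13}. By contrast, some
model in $\Tun(\Sig_3)$ satisfies a formula of width three whose negation
is valid in $\M_f$ \cite[Theorem 3.7]{H13}.

\section{Measuring the gap between the two semantics}\label{sec:main}

Given $T\in\Tun$ and an assignment $v$, let $E(v)$ be the set of
variables whose equations $v$ satisfies. Write $v\sd v'$ for the set of
variables on which $v$ and $v'$ differ. Define a directed graph $G_T$ on
the assignments by
\[
v\to v' \quad\mbox{iff}\quad v\ne v' \mbox{ and } v\sd v'\subseteq E(v').
\]
Equivalently, $v\ne v'$ and $v'=\sol(\alpha)$ for some $\alpha$ that $v$
satisfies. (Given an edge, let $\alpha$ set the variables outside $E(v')$
to their values in $v'$.) Thus an edge records that $v'$ would have to be
closer than $v$. Paths and cycles in $G_T$ are always directed.

The first lemma is a form of the characterization in \cite{FZ}. The
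argument is familiar from the theory of revealed preference.

\begin{lemma}\label{lem:graph}
Let $T\in\Tun$.
\begin{enumerate}
\item[(a)] If $G_T$ is acyclic, then $T$ is Stalnakerian.
\item[(b)] If $G_T$ has a cycle of length $\ell$, then $T$ satisfies a
formula of $\Lun$ of width at most $\ell$ whose negation is valid in
$\M_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), list the assignments so that $v'$ precedes $v$ whenever
$v\to v'$. The first assignment satisfying $\alpha$ is then
$\sol(\alpha)$. Take the assignments as worlds, and let $\prec_w$ put $w$
first and the others in the order of the list. The first world on the
list satisfies the same formulas as $T$.

For (b), let the cycle be $(v_t)_{t\in\Z_\ell}$, where
$v_t=\sol(\alpha_t)$ and $v_{t-1}$ satisfies $\alpha_t$. Then $T$
satisfies
\[
\bigwedge_{t}\ \bigwedge_{X\in\V}\ [\alpha_t](X=v_t(X)).
\]
Suppose that this formula holds at $(M,w)$, where $M\in\M_f$. Extend
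$\prec_w$ to a total order on $\Omega_w$, and let $w_t$ be the first
world satisfying $\alpha_t$; there is one by fullness. It is
$\prec_w$-minimal among such worlds, so its label is $v_t$. Hence
$w_{t-1}$ satisfies $\alpha_t$ and differs from $w_t$. So $w_t$ strictly
precedes $w_{t-1}$ for every $t\in\Z_\ell$, which is impossible.
\end{proof}

Now consider $\Sig_n$, and identify an assignment with the set of
variables that have value 1. For $b\subseteq c\subseteq\V$, the
\emph{interval} $[b,c]$ is $\{v: b\subseteq v\subseteq c\}$. Given a
family of pairwise disjoint intervals $[b_t,c_t]$, let $D_t=c_t-b_t$, and
define a causal model by
\[
F_X(v)=1 \quad\mbox{iff}\quad v\in[b_t,c_t] \mbox{ and } X\in D_t
\mbox{ for some $t$.}
\]
Changing a variable in $D_t$ does not affect membership in $[b_t,c_t]$,
so $F_X$ does not depend on $X$, as required. In the language of cubes,
this model comes from the uniform orientation by reversing disjoint
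faces, an operation that goes back to Schurr and Szab\'o \cite{SS} and,
for edges, to Matou\v{s}ek \cite{Mat}.

\begin{lemma}\label{lem:intervals}
This model is in $\Tun$. If $\alpha$ sets exactly the variables in $a$ to
1 and leaves exactly those in $J$ unset, then
\[
\sol(\alpha)=
\begin{cases}
a\cup(D_t\cap J) & \mbox{if } a\in[b_t,c_t],\\
a & \mbox{if $a$ is in none of the intervals.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The solutions are the sets $v$ with $v-J=a$ and
$v\cap J=\{X\in J:F_X(v)=1\}$. If a solution $v$ lies in no interval,
then $v\cap J=\emptyset$, so $v=a$. If it lies in $[b_t,c_t]$, then
$v\cap J=D_t\cap J$, so $a\in[b_t,c_t]$ and $v=a\cup(D_t\cap J)$. As the
intervals are disjoint, the displayed assignment is the only candidate.
It lies in the same interval as $a$, or in none if $a$ lies in none, so
it is a solution.
\end{proof}

Call a sequence $(b_t)_{t\in\Z_\ell}$ of sets, with $\ell\ge3$, a
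\emph{ring} of length $\ell$ if
\[
b_s\subseteq b_t\cup b_{t+1} \quad\mbox{only when}\quad s\in\{t,t+1\}.
\]
Given a ring of subsets of $\V$, let $c_t=b_t\cup b_{t+1}$. The intervals
$[b_t,c_t]$ are disjoint. Indeed, if those with indices $s\ne t$ met, we
would have $b_s\subseteq c_t$ and $b_t\subseteq c_s$, so $s=t+1$ and
$t=s+1$, contrary to $\ell\ge3$. For $P\subseteq\Z_\ell$, let $T_P$ be
the model defined by the intervals with indices in $P$. For the ring
$\{X_1\},\{X_2\},\{X_3\}$, the model $T_{\Z_3}$ is exactly Halpern's
counterexample.

\begin{proposition}\label{pro:ring}
The graph $G_{T_P}$ has a cycle iff $P=\Z_\ell$.
\end{proposition}

\begin{proof}
Let $P=\Z_\ell$. By Lemma~\ref{lem:intervals}, the intervention that sets
the variables in $b_t$ to 1, and sets nothing else, has solution $c_t$.
Since $b_t\subseteq c_{t-1}$, we have $c_{t-1}\to c_t$ for all $t$, which
gives a cycle.

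Now let $P\ne\Z_\ell$, and suppose that there is a cycle. Consider an
edge $v\to v'$ of it with $v'\not\subseteq v$; there must be at least
one. Write $v'=\sol(\alpha)$, where $v$ satisfies $\alpha$, and let $a$
be as in Lemma~\ref{lem:intervals}. Since $a\subseteq v$, we have
$v'\ne a$. So $a\in[b_t,c_t]$ for some $t\in P$, and hence
$b_t\subseteq v$ and $v'\in[b_t,c_t]$. Label the edge with $t$. Every
unlabeled edge leads from a set to a subset of it.

If $t$ and $s$ are successive labels around the cycle, it follows that
$b_s\subseteq c_t$, so $s\in\{t,t+1\}$. Some index is missing from $P$,
so all the labels must be equal, say to $t$. Each vertex of the cycle is
contained in the head of a labeled edge and contains the tail of one, so
it lies in $[b_t,c_t]$. But an edge within this interval changes only
variables in $D_t$, whose equations there give the value 1. Thus the sets
strictly increase all the way around the cycle, a contradiction.
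\end{proof}

No member of a ring contains another, so by Sperner's theorem a ring of
subsets of an $n$-element set has length at most
$\binom{n}{\lfloor n/2\rfloor}$. The next proposition, proved in the
appendix, says that this can be attained up to a constant factor.

\begin{proposition}\label{pro:long}
For each $m\ge4$, there is a ring of subsets of an $(m+360)$-element set
whose length is at least $\binom{m}{\lfloor m/2\rfloor}-2$.
\end{proposition}

An arbitrary binary model need not come from intervals, and Sperner's
theorem does not apply to it. To get a matching upper bound I need two
lemmas. The first is a known property of unique sink orientations
\cite{StW,SW}. The second is a version of Meshulam's bound on irredundant
families of subcubes \cite{Mes}; its proof follows the idea of Ellis
\cite{Ellis} of using Bollob\'as's set-pair argument.

\begin{lemma}\label{lem:path}
Let $T\in\Tun(\Sig_n)$. If $(v\sd v')\cap E(v)=\emptyset$, then $G_T$ has
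a path of length $|v\sd v'|$ from $v$ to $v'$.
\end{lemma}

\begin{proof}
Let $\Delta=v\sd v'$, and use induction on $|\Delta|$. The case
$\Delta=\emptyset$ is trivial. Otherwise, consider the assignments that
agree with $v$ outside $\Delta$. For each $J\subseteq\Delta$, exactly
$2^{|\Delta|-|J|}$ of them satisfy the equations of all variables in $J$,
one for each setting of $\Delta-J$. By inclusion--exclusion, the number
that satisfy the equation of no variable in $\Delta$ is
$\sum_{J\subseteq\Delta}(-1)^{|J|}2^{|\Delta|-|J|}=1$. That one
assignment is $v$, so there is some $X\in\Delta\cap E(v')$. Let $v''$ be
$v'$ with the value of $X$ changed. Then $v''\to v'$, and the induction
hypothesis applies to $v$ and $v''$.
\end{proof}

\begin{lemma}\label{lem:private}
Let $S$ be a set of assignments for $\Sig_n$. Suppose that each $v\in S$
has a set $J_v$ of at least $n/2-2\sqrt n$ variables such that
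$v\sd v'\not\subseteq J_v$ for all $v'\in S-\{v\}$. Then
$|S|\le e^{24}\,2^n/\sqrt n$.
\end{lemma}

\begin{proof}
The bound is trivial if $\sqrt n<24$, so assume that $\sqrt n\ge 24$.
Choose an assignment $z$ and an ordering of $\V$, uniformly and
independently. Let $Q_v$ be the event that $z\sd v\subseteq J_v$ and every
variable in $z\sd v$ precedes every variable outside $J_v$.

These events are disjoint. For suppose that $Q_v$ and $Q_{v'}$ both
occur, where $v\ne v'$. Since $z\sd v\subseteq J_v$ and
$v\sd v'\not\subseteq J_v$, there is a variable $X\in(z\sd v')-J_v$.
Similarly, there is a variable $Y\in(z\sd v)-J_{v'}$. Then $Y$ precedes
$X$ by $Q_v$, and $X$ precedes $Y$ by $Q_{v'}$.

Let $k=|J_v|$. Summing over $j=|z\sd v|$ gives
\[
\Pr(Q_v)=2^{-n}\sum_{j=0}^k\frac{\binom kj}{\binom{n-k+j}{j}}
=2^{-n}\sum_{j=0}^k\ \prod_{i=1}^j\frac{k-i+1}{n-k+i}.
\]
For $i\le\sqrt n$, the $i$th factor is at least
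\[
\frac{n/2-3\sqrt n}{n/2+3\sqrt n}\ \ge\ 1-\frac{12}{\sqrt n}\ \ge\
e^{-24/\sqrt n}.
\]
So each term with $0\le j\le\sqrt n$ is at least $e^{-24}$, and
$\Pr(Q_v)\ge e^{-24}\sqrt n\,2^{-n}$. The lemma follows, since these
probabilities sum to at most 1.
\end{proof}

I can now prove the main result.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following hold for all $n\ge3$.
\begin{enumerate}
\item[(a)] Some $T\in\Tun(\Sig_n)$ satisfies a formula of $\Lun$ whose
negation is valid in $\M_f$, although every formula of $\Lex$ of width
less than $c\,2^n/\sqrt n$ that is true in $T$ is also true in some
Stalnakerian model in $\Tun(\Sig_n)$. In particular, $T$ satisfies every
formula of width less than $c\,2^n/\sqrt n$ that is valid in $\M_f^+$.
\item[(b)] Every $T\in\Tun(\Sig_n)$ that is not Stalnakerian satisfies a
formula of $\Lun$ of width at most $C\,2^n/\sqrt n$ whose negation is
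valid in $\M_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), recall that $\binom{m}{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$.
So, for a suitable $c$, there is a ring of subsets of $\V$ of length
$\ell\ge c\,2^n/\sqrt n$: use Proposition~\ref{pro:long} if $n\ge364$,
and three singletons otherwise. Let $T=T_{\Z_\ell}$. By
Proposition~\ref{pro:ring} and Lemma~\ref{lem:graph}(b), $T$ satisfies a
formula of $\Lun$ whose negation is valid in $\M_f$.

Suppose that $T\models\theta$, where $\theta$ has width less than $\ell$.
For each antecedent of $\theta$, the set of variables that it sets to 1
lies in at most one of the $\ell$ intervals. So some interval $[b_t,c_t]$
contains none of these sets. Let $P=\Z_\ell-\{t\}$. By
Lemma~\ref{lem:intervals}, each antecedent of $\theta$ has the same
solution in $T_P$ as in $T$, so $T_P\models\theta$. By
Proposition~\ref{pro:ring} and Lemma~\ref{lem:graph}(a), $T_P$ is
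Stalnakerian. The last sentence of (a) follows by taking negations.

For (b), $G_T$ has a cycle by Lemma~\ref{lem:graph}(a). Let
$(v_t)_{t\in\Z_\ell}$ be a shortest one, with $v_t\to v_{t+1}$, and let
$S$ be its set of vertices. For $0<j<\ell$,
\begin{equation}\label{eq:dist}
\mbox{every path from $v_t$ to $v_{t+j}$ has length at least $j$,}
\end{equation}
since otherwise there would be a shorter cycle. I show that $S$ satisfies
the hypothesis of Lemma~\ref{lem:private}. Fix $v=v_t$.

First suppose that $|E(v)|\ge n/2$. If $v'\in S-\{v\}$ and
$v\sd v'\subseteq E(v)$, then $v'\to v$, so $v'=v_{t-1}$ by
(\ref{eq:dist}). We can therefore take $J_v$ to be $E(v)$ with one
variable of $v\sd v_{t-1}$ removed.

Now suppose that $|E(v)|<n/2$. Let $\Delta_j=v\sd v_{t+j}$, and let $K$
be the set of $j$ with $0<j<\ell$ and $\Delta_j\cap E(v)=\emptyset$. By
Lemma~\ref{lem:path} and (\ref{eq:dist}), $|\Delta_j|\ge j$ for all
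$j\in K$. Select each variable independently with probability
$p=1/\sqrt n$, and then add one element of each $\Delta_j$, $j\in K$,
that has been missed. The expected number of variables obtained is at
most
\[
pn+\sum_{j\ge1}(1-p)^j\le2\sqrt n.
\]
So there is a set $R$ of at most $2\sqrt n$ variables that meets
$\Delta_j$ for every $j\in K$. Let $J_v=\V-(E(v)\cup R)$. Then
$|J_v|\ge n/2-2\sqrt n$. Every $\Delta_j$ with $0<j<\ell$ meets $E(v)$ or
$R$, so none is contained in $J_v$.

By Lemma~\ref{lem:private}, $\ell\le e^{24}\,2^n/\sqrt n$. Now apply
Lemma~\ref{lem:graph}(b).
\end{proof}

\begin{corollary}\label{cor:ax}
Let $g(n)$ be the least $g$ such that there is a sound and complete
axiomatization for $\Lun$ with respect to the Stalnakerian models in
$\Tun(\Sig_n)$ whose only rule is modus ponens and whose axioms, other
than propositional tautologies, have width at most $g$. Then
$g(n)=\Theta(2^n/\sqrt n)$.
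\end{corollary}

\begin{proof}
The model $T$ of Theorem~\ref{thm:main}(a) satisfies every sound axiom of
width less than $c\,2^n/\sqrt n$, and hence everything derivable from such
axioms and tautologies. But it falsifies a formula that is valid in
$\M_f$, and thus in all Stalnakerian models. This gives the lower bound.

For the upper bound, for each of the finitely many models in
$\Tun(\Sig_n)$ that are not Stalnakerian, take the negation of the formula
given by Theorem~\ref{thm:main}(b). Let $\Gamma$ be the set of these
negations. The system $\AXun+\Gamma$ is sound. If $\theta$ holds in all
Stalnakerian models, then $\bigwedge\Gamma\Rightarrow\theta$ is valid in
$\Tun(\Sig_n)$, and so is provable in $\AXun$. Thus the system is
complete.
\end{proof}

Theorem~\ref{thm:main} says how large the missing principles must be. I
next say what they are, at the level of schemes. A \emph{scheme} is a
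Boolean combination of expressions $A\succeq\psi$, where $A$ is a finite
set of letters, read as their conjunction, and $\psi$ is a Boolean
combination of letters. A \emph{substitution} $\sigma$ maps the letters
of a scheme to interventions over some signature, not necessarily binary.
These interventions may share variables, but must agree on the values of
shared variables. Replacing each letter $p$ by $\sigma(p)$, and reading
$\alpha\succeq\psi$ as $[\alpha]\psi$, gives a formula of $\Lex$, an
\emph{instance} of the scheme. A scheme is a \emph{law} of a class of
models or structures if all its instances are valid in the class.

Let B be the system with modus ponens, the propositional tautologies, and
the following axioms:
\begin{itemize}
\item[B1.] $A\succeq p$, for $p\in A$.
\item[B2.] $(A\succeq\neg\psi)\Leftrightarrow\neg(A\succeq\psi)$.
\item[B3.] $(A\succeq(\psi\land\psi'))\Leftrightarrow
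((A\succeq\psi)\land(A\succeq\psi'))$.
\item[B4.] $((A\succeq p)\land(A\succeq\psi))\Rightarrow
((A\cup\{p\})\succeq\psi)$.
\end{itemize}
These express effectiveness, uniqueness of solutions, and composition.
Kraus, Lehmann, and Magidor \cite{KLM} introduced the following family of
principles, one for each $k\ge2$, and showed that it corresponds to
transitivity in their cumulative models:
\begin{itemize}
\item[Loop.] $((A_1\succeq A_2)\land\cdots\land(A_{k-1}\succeq A_k)\land
(A_k\succeq A_1))\Rightarrow(A_1\succeq A_k)$.
\end{itemize}
The connection between Loop and orderings in the next theorem is
essentially theirs. The point here is that causal models have no further
laws.

\begin{theorem}\label{thm:laws}
\mbox{}
\begin{enumerate}
\item[(a)] The laws of $\Tun$ are exactly the theorems of {\rm B}.
\item[(b)] The laws of $\Trec$, the laws of $\M_f^+$, and the theorems of
{\rm B\,+\,Loop} coincide.
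\end{enumerate}
In particular, the laws of $\Tun$ form a proper subset of the laws of
$\M_f^+$.
\end{theorem}

\begin{proof}
In both $\Tun$ and $\M_f^+$, an antecedent selects one assignment, which
satisfies it. The selection does not change if we add to the antecedent
something that this assignment satisfies. So B is sound for both classes.
In $\M_f^+$, the premises of Loop say that the closest world for
$A_{i+1}$ is at least as close as that for $A_i$, cyclically. These
worlds then coincide, so Loop is sound for $\M_f^+$. Every law of
$\M_f^+$ is a law of $\Trec$, because recursive models are Stalnakerian.
It remains to refute unprovable schemes in causal models.

Suppose that $\theta$ is not a theorem of B, and let $L$ be its set of
letters. Some truth assignment to the expressions $A\succeq\psi$ over $L$
makes all the axioms over $L$ true and $\theta$ false. Let $f(A)$ be the
set of letters $p$ for which $A\succeq p$ is true. By B2 and B3,
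$A\succeq\psi$ is true iff $\psi$ holds when exactly the letters in
$f(A)$ are true. By B1, $A\subseteq f(A)$. By B4, $f(A\cup\{p\})=f(A)$
for $p\in f(A)$. Consequently,
\begin{equation}\label{eq:rec}
\mbox{if $A'\subseteq f(A)$ and $A\subseteq f(A')$, then
$f(A)=f(A\cup A')=f(A')$.}
\end{equation}
For $s,t\subseteq L$, write $s\leadsto t$ if $s\ne t$ and $t=f(A)$ for
some $A\subseteq s$. By (\ref{eq:rec}), we cannot have both $s\leadsto t$
and $t\leadsto s$.

Let $\V$ consist of a binary variable $Z_s$ for each $s\subseteq L$;
think of $Z_s=1$ as saying that $s$ is ruled out. Let $\sigma(p)$ set
$Z_s$ to 1 for all $s$ with $p\notin s$. The antecedent $A$ then becomes
the intervention $\sigma(A)$ that sets $Z_s$ to 1 for all $s$ with
$A\not\subseteq s$. Let $c_t=\V-\{Z_t\}$. The assignment $c_t$ satisfies
$\sigma(p)$ iff $p\in t$. So the instance of $\theta$ given by $\sigma$
is false in any model in $\Tun$ such that
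\begin{equation}\label{eq:goal}
\sol(\sigma(A))=c_{f(A)}\quad\mbox{for all $A\subseteq L$.}
\end{equation}

For (a), let $b_t=\{Z_s: s\ne t \mbox{ and } s\not\leadsto t\}$. Suppose
that $v$ lies in both $[b_s,c_s]$ and $[b_t,c_t]$, where $s\ne t$. Then
$Z_s\notin v$, so $Z_s\notin b_t$, and $s\leadsto t$. By symmetry
$t\leadsto s$, which is impossible. So the intervals are disjoint, and
define a model in $\Tun$. If $t=f(A)$, then $A\subseteq t$, and
$s\leadsto t$ for every other $s\supseteq A$. Hence the set of variables
that $\sigma(A)$ sets to 1 lies in $[b_t,c_t]$. As $\sigma(A)$ sets no
other variables, Lemma~\ref{lem:intervals} gives (\ref{eq:goal}).

For (b), suppose that $\theta$ is not a theorem of B\,+\,Loop. We can
then assume that the truth assignment also makes Loop true. If there were
a cycle $t_1\leadsto\cdots\leadsto t_k\leadsto t_1$, we could write
$t_i=f(A_i)$ with $A_{i+1}\subseteq t_i$, cyclically. Loop would give
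$A_k\subseteq t_1$, and (\ref{eq:rec}) would give $t_1=t_k$, a
contradiction. So we can list the subsets of $L$ with $t$ before $s$
whenever $s\leadsto t$. Consider the recursive model in which $Z_s=1$ iff
$Z_{s'}=0$ for some earlier $s'$. The first set on the list that contains
$A$ is $t=f(A)$. Thus $\sigma(A)$ sets all the variables before $Z_t$ to
1, the equation for $Z_t$ gives 0, and all later variables have value 1.
Again (\ref{eq:goal}) holds.

Finally, Loop with $k=3$ fails in Halpern's model when $A_i=\{p_i\}$ and
$\sigma(p_i)$ is $X_i=1$. So the inclusion is proper.
\end{proof}

\section{Discussion}\label{sec:disc}

Halpern traced the gap between the two semantics to reasoning that passes
through disjunctive antecedents. Theorem~\ref{thm:main} measures the cost
of doing without them. With disjunctive antecedents, the logic of closest
worlds has a short list of axioms and rules \cite{Burgess}. Without them,
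no axioms of bounded width, or even of width polynomial in the number of
variables, single out the Stalnakerian models. A binary model can pass
every test involving fewer than $c\,2^n/\sqrt n$ interventions and still
admit no ordering of worlds.

Theorem~\ref{thm:laws} shows that the two halves of Halpern's theorem
differ in kind. What orderings add to models with unique solutions is a
family of laws. What these models add to total orderings depends on how
propositions are tied to variables, and disappears once two propositions
may involve the same variable. This gives a precise sense in which Galles
and Pearl were right to say that recursive models impose nothing beyond
closest worlds. The qualifications matter: the claim concerns unnested
schemes with conjunctive antecedents, and full structures with unique
closest worlds.

I have not tried to optimize the constants in Theorem~\ref{thm:main}, and
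they are far apart. The upper bound uses binary ranges, through
Lemma~\ref{lem:path}. I do not know whether the answer for $n$ variables
with a fixed number $q\ge3$ of values is $\Theta(q^n/\sqrt n)$.

\appendix
\section{A construction of long rings}

This appendix proves Proposition~\ref{pro:long}. The problem resembles
that of finding long induced cycles in a cube, where a constant fraction
of the vertices can also be used \cite{AK}. The plan is to walk through
many sets of nearly equal size, using so few kinds of moves that a
bounded number of tags prevents unwanted inclusions.

Identify subsets of $\{1,\ldots,m\}$ with binary strings
$x=x_1\cdots x_m$, and let $k=\lfloor m/2\rfloor$. The \emph{weight} of
$x$ is its number of 1s, a \emph{run} is a maximal block of equal bits,
and a \emph{boundary} is a position $j<m$ with $x_j\ne x_{j+1}$. If
$1<e<m$ and $x_{e-1}\ne x_{e+1}$, then flipping bit $e$ moves one
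boundary by one position, and leaves the other boundaries, and the order
of all boundaries, unchanged. Call this a \emph{shift} of that boundary.
Every other flip of a single bit changes the number of boundaries by one
or two.

Let $H$ be the undirected graph whose vertices are the strings of weight
$k-1$, $k$, or $k+1$. Two strings are adjacent if one comes from the
other by flipping the first bit, or by shifting the first or second
boundary from the left. Every vertex has degree at most five.

\begin{lemma}\label{lem:component}
Some connected component of $H$ has at least $\frac12\binom mk$ vertices.
\end{lemma}

\begin{proof}
Let $x$ have weight $k$ and at least three runs. Flip the last bit of the
first run. This either flips the first bit or shifts the first boundary.
What was the second run now has length at least two, and is followed by
another run. Flip its last bit; this shifts the first or second boundary.
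The two flips are in opposite directions, so we have followed two edges
of $H$ to another string of weight $k$. The sum of the positions of the
boundaries has decreased. Repeating the process connects every string of
weight $k$ to one with two runs, that is, to $1^k0^{m-k}$ or
$0^{m-k}1^k$.
\end{proof}

Let the \emph{color} of a vertex consist of its weight, its first bit,
its number of boundaries modulo 3, and the parities of the positions of
its first two boundaries (taking a missing boundary to be even). There
are at most $3\cdot2\cdot3\cdot4=72$ colors.

\begin{lemma}\label{lem:color}
If $x$ and $y$ are adjacent in $H$, and $z\subseteq x\cup y$ is a vertex
with the same color as $x$, then $z=x$.
\end{lemma}

\begin{proof}
If $y\subseteq x$, this holds because $z$ and $x$ have the same weight.
Otherwise, $x=y-\{e\}$ and $z=y-\{e'\}$ for some $e,e'\in y$. Suppose
that $e\ne e'$. Neither is 1, since $x$ and $z$ have the same first bit.
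So flipping $e$ shifts the $j$th boundary of $y$, for some $j\le2$, and
$x$ has as many boundaries as $y$. The numbers of boundaries of $z$ and
$y$ are then congruent modulo 3, so flipping $e'$ is also a shift. Only
one of the two bits at a boundary of $y$ is a 1, so $e$ and $e'$ shift
different boundaries. The $j$th boundary of $z$ is therefore where it was
in $y$, while that of $x$ has moved by one. Their parities differ, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:long}]
Take a spanning tree of the component given by
Lemma~\ref{lem:component}, and a closed walk $(x^t)_{t\in\Z_\ell}$ that
traverses each edge of the tree exactly twice. Then
$\ell\ge\binom mk-2\ge4$. Each vertex occurs as many times as its degree
in the tree, hence at most five times. Number the occurrences of each
vertex, and let the \emph{tag} $\tau_t$ consist of the color of $x^t$ and
the number of this occurrence. Regard the $72\cdot5=360$ possible tags as
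new elements, and let
\[
b_t=x^t\cup\{\tau_t\}.
\]
Suppose that $b_s\subseteq b_t\cup b_{t+1}$. Then $\tau_s=\tau_r$ for
some $r\in\{t,t+1\}$, and $x^s\subseteq x^t\cup x^{t+1}$. By
Lemma~\ref{lem:color}, $x^s=x^r$. The occurrence numbers also agree, so
$s=r$. Thus $(b_t)_{t\in\Z_\ell}$ is a ring.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} H.~L. Abbott and M.~Katchalski. On the snake in the box
problem. \emph{Journal of Combinatorial Theory, Series B} 45, 1988.

\bibitem{Burgess} J.~P. Burgess. Quick completeness proofs for some
logics of conditionals. \emph{Notre Dame Journal of Formal Logic} 22,
1981.

\bibitem{Ellis} D.~Ellis. Irredundant families of subcubes.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}
150, 2011.

\bibitem{FZ} J.~Fang and J.~Zhang. A characterization of Lewisian causal
models. In \emph{Logic, Rationality, and Interaction (LORI 2023)}, 2023.

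\bibitem{GP} D.~Galles and J.~Pearl. An axiomatic characterization of
causal counterfactuals. \emph{Foundations of Science} 3, 1998.

\bibitem{GT} B.~G\"artner and A.~Thomas. The complexity of recognizing
unique sink orientations. In \emph{Proc.\ STACS 2015}, pp.~341--353,
2015.

\bibitem{H00} J.~Y. Halpern. Axiomatizing causal reasoning. \emph{Journal
of Artificial Intelligence Research} 12, 2000.

\bibitem{H13} J.~Y. Halpern. From causal models to counterfactual
structures. \emph{Review of Symbolic Logic} 6, 2013. arXiv:1106.2647.

\bibitem{KLM} S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic
reasoning, preferential models and cumulative logics. \emph{Artificial
Intelligence} 44, 1990.

\bibitem{Lewis} D.~Lewis. \emph{Counterfactuals}. Harvard University
Press, 1973.

\bibitem{Mat} J.~Matou\v{s}ek. The number of unique-sink orientations of
the hypercube. \emph{Combinatorica} 26, 2006.

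\bibitem{Mes} R.~Meshulam. On families of faces in discrete cubes.
\emph{Graphs and Combinatorics} 8, 1992.

\bibitem{SS} I.~Schurr and T.~Szab\'o. Finding the sink takes some time:
an almost quadratic lower bound for finding the sink of unique sink
oriented cubes. \emph{Discrete and Computational Geometry} 31, 2004.

\bibitem{Stalnaker} R.~Stalnaker. A theory of conditionals. In
N.~Rescher, editor, \emph{Studies in Logical Theory}. Blackwell, 1968.

\bibitem{StW} A.~Stickney and L.~Watson. Digraph models of Bard-type
algorithms for the linear complementarity problem. \emph{Mathematics of
Operations Research} 3, 1978.

\bibitem{SW} T.~Szab\'o and E.~Welzl. Unique sink orientations of cubes.
In \emph{Proc.\ FOCS 2001}, 2001.

\bibitem{Zhang} J.~Zhang. A Lewisian logic of causal counterfactuals.
\emph{Minds and Machines} 23, pp.~77--93, 2013.

\bibitem{ZLD} J.~Zhang, W.-Y. Lam, and R.~De Clercq. A peculiarity in
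Pearl's logic of interventionist counterfactuals. \emph{Journal of
Philosophical Logic} 42, 2013.

\end{thebibliography}

\end{document}
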